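# The Price of an Unseen Future: Sharp Guarantees for On-Policy Distillation of Delayed Flow Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

A delayed flow policy can be trained to match, along its own denoising path, a teacher that sees the execution-time observation. The student then follows the teacher's velocity averaged over the futures it cannot see. Whether this averaged flow is a good policy has remained unclear, since the available bound needs smoothness and involves a loss that training cannot remove.

We bound its error for arbitrary bounded teachers, using only quantities of the control problem. Let $\Phi$ be the smallest trajectory-level reverse KL from any delayed policy to the teacher. The student is within total variation $(\frac14+o(1))\Phi\log(1/\Phi)$ of the policy attaining $\Phi$, uniformly in the horizon, the delay and the dimension. The constant $\frac14$ is optimal.

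For sharp teachers, where $\Phi$ is large, let $\delta$ be the Wasserstein spread of the teacher across futures. In dimension $d$, with final noise level $\sigma_0$, the student is within $O(\delta\sqrt{d(1+\log_+(\delta/\sigma_0))})$ of the teacher in Wasserstein distance. Neither square root can be improved. Finally, when the teacher has well-separated convex modes, the student keeps their frequencies and converges to the Bayes-optimal actions within a mode.

## 1. Introduction

A robot that computes its next action chunk while moving must act on an old observation. DelayOPSD, introduced by Kim et al. [1], trains such a policy with a synchronous teacher that is shown the later observation. The two velocity fields are compared at the student's own denoising states, and no gradient passes through those states. In their experiments this works better than comparing at re-noised teacher samples.

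Kim et al. show that the regression is solved by the teacher's velocity averaged over possible futures. They also identify an *information floor* that no delayed student can beat. They relate the two only when the future is determined by what the student sees.

With a random future there are three obstacles. An average of velocities generally samples neither the mixture nor the geometric mean of the teachers. The stop-gradient ignores whether an action leads to states where the future matters more. Finally, the Lipschitz constant of a sharp multimodal teacher is huge, so a perturbation argument gives exponentially large bounds.

Here we show that the averaged flow is nevertheless close to the best that a delayed policy can do. Our contributions are:

- **Near-optimality among all delayed policies.** Without planning ahead, the student reproduces the KL-optimal delayed policy up to total variation of order $\Phi\log(1/\Phi)$. We determine the leading constant (Theorems 1 and 4).
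- **Stability of averaged flows without regularity.** Averaging the velocities of distributions with Wasserstein spread $\delta$ moves the output by at most $\delta\sqrt d$, up to the square root of a logarithm. Both factors are necessary (Theorems 2 and 5). This applies to any convex combination of exact diffusion models.
- **A reason to use the student's own samples.** The student chooses modes as the teacher does and optimizes over the futures within a mode. For point modes, training on teacher samples doubles the squared error within a mode (Theorem 3).

## 2. Related Work

**Privileged teachers and delay.** DIDA [2] imitates an undelayed expert and bounds the loss of the *mixture* of the expert over unseen states. Weihs et al. [3] and Song et al. [4] study this mixture under partial observability. An on-policy flow student does not sample the mixture, so these results do not cover it.

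**On-policy distillation.** The success bound of [1] assumes a Lipschitz velocity and a bounded gap between the student's and teacher's scores. The on-policy bound of [5] uses a Lipschitz constant and Grönwall's inequality. Liu et al. [6] study the sample complexity of sequence-level reverse-KL learning. We study the bias that remains at the stop-gradient solution with unlimited data.

**Averaged scores.** Combining scores does not sample the corresponding geometric mean [7]. Skreta et al. [8] give Feynman–Kac weights that correct this, and Jiang and Ma [9] give a path-integral formula for deterministic guidance. Our Lemma 1 is their identity for a general family of teachers, and we claim no novelty for it. Score smoothing is known to produce barycenters of data points [10] and to adapt to manifolds [11]. We are not aware of a Wasserstein bound for the uncorrected averaged flow of arbitrary distributions.

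**Tools.** Theorem 1 uses Burkholder's method of separately concave functions [12, 13]. Theorem 5 uses soft covering by random codes [14]. The factor two between posterior sampling and the posterior mean is classical; see [15].

## 3. Preliminaries

**Delayed control.** An episode has $M$ replanning steps and starts from a random context $c_1$. At step $j$, a future $y_j$ is drawn from a kernel of $c_j$, and a chunk $a_j\in\mathbb R^d$ is played. Then $c_{j+1}$ is drawn from a kernel of $(c_j,y_j,a_j)$. All spaces are standard Borel.

This includes the setting of [1]. There $y_j$ is the execution-time observation, and $c_j$ holds the earlier observation and the committed actions. If observations are not Markov, $c_j$ also holds the history.

The teacher sees $y_j$. A *delayed policy* draws $a_j$ from the history through $c_j$, conditionally independently of $y_j$. We write $P_*$ and $P_\pi$ for the trajectory laws of the teacher and of a policy $\pi$, and $J^*$ and $J(\pi)$ for their probabilities of a success event.

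**Flow policies.** Fix a context and omit it from the notation. Given $y$, the teacher's clean chunk has law $p_y$ with support $S_y$. We assume only that all supports lie in a common ball of radius $R_0$ about the origin. None of our theorems depends on $R_0$. Let

$$p_{y,s}=p_y*\mathcal N(0,sI),\qquad D_{y,s}(x)=x+s\nabla\log p_{y,s}(x).$$

The denoiser $D_{y,s}(x)$ is the posterior mean of the clean chunk. For denoising time $\tau\in(0,1)$ and noisy chunk $a^\tau$, put

$$\sigma=\frac{1-\tau}{\tau},\qquad s=\sigma^2,\qquad \lambda=\log\frac1\sigma,\qquad X_s=\frac{a^\tau}{\tau}.$$

The teacher's flow-matching velocity is $v_y(a,\tau)=(D_{y,s}(a/\tau)-a)/(1-\tau)$. A denoiser $D$ defines two samplers,

$$dX=(1+\eta)\,(D_s(X)-X)\,d\lambda+\sqrt{2\eta s}\,dW,\qquad \eta\in\{0,1\}. \tag{1}$$

The *ODE sampler* ($\eta=0$) is the usual flow started from $a^0\sim\mathcal N(0,I)$. The *SDE sampler* ($\eta=1$) is defined by $X_{1/u}=Y_u/u$, where $dY_u=D_{1/u}(Y_u/u)\,du+dW'_u$ and $Y_0=0$.

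Policies output $X_{s_0}$ at an arbitrary final noise level $s_0=\sigma_0^2>0$. With either sampler, the teacher plays $\pi_T(\cdot\mid y)=p_{y,s_0}$.

**Two floors.** The *information floor* of an episode and the *transport floor* of a context are

$$\Phi=\min_{\pi\text{ delayed}}\mathrm{KL}(P_\pi\|P_*),\qquad \delta=\inf_\rho\big(\mathbb E_y W_2^2(\rho,p_y)\big)^{1/2}.$$

The minimum is attained by a policy $\pi^\circ$, whose trajectory law is unique (Appendix A.2). Below, $C$ and $c$ denote positive universal constants, $[a]$ is the point mass at $a$, and $\mathrm{Var}$ is the trace of the covariance.

## 4. The Distilled Student

### 4.1 Averaging over futures

Given the context, the student's denoising states are independent of $y$. Regression on $v_y$ at these states is therefore minimized by $\bar v=\mathbb E_yv_y$ [1]. We call the resulting policy $\bar\pi$ the *distilled student*.

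From now on, $X_s$ solves (1) with $\bar D_s=\mathbb E_yD_{y,s}$ and has density $q_s$, so $\bar\pi=q_{s_0}$. Define

$$m_s=\mathbb E_y\,p_{y,s},\qquad g_s=\exp\mathbb E_y\log p_{y,s},\qquad Z_s=\int g_s,$$

$$A_s=\frac12\int_s^\infty\frac{\mathrm{Var}_y\,D_{y,u}(X_u)}{u^2}\,du=\int_0^\tau\frac{\tau'}{1-\tau'}\,\mathrm{Var}_y\,v_y(a^{\tau'},\tau')\,d\tau'.$$

Thus $A_s$ is the irreducible part of the time-weighted training loss, accumulated along one denoising path.

**Lemma 1** (cf. [8, 9]). *For both samplers and every measurable $f\ge0$,*

$$\mathbb E\big[e^{-A_s}f(X_s)\big]=\int f\,g_s. \tag{2}$$

*Moreover $q_s\ge g_s$, $m_s\ge g_s$, and $Z_s\ge e^{-\delta^2/2s}$.*

### 4.2 Theoretical analysis

**Physical time.** The optimal policy $\pi^\circ$ steers away from contexts where the future is hard to predict. The distilled student makes no such adjustment, yet the two are close.

**Theorem 1.** *Let $\varepsilon=1-e^{-\Phi}$. For both samplers,*

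$$\mathrm{TV}(P_{\bar\pi},P_{\pi^\circ})\le\varepsilon+\frac\varepsilon4\log\frac1\varepsilon. \tag{3}$$

*Consequently $|J^*-J(\bar\pi)|\le\sqrt{\Phi/2}+\varepsilon+\frac\varepsilon4\log\frac1\varepsilon$.*

Every delayed policy can be at distance of order $\sqrt\Phi$ from the teacher, as one step with two slightly shifted Gaussians shows. The error (3) added by distillation is of lower order.

**Denoising time.** If the supports $S_y$ move with $y$, then $\Phi$ can diverge as $\sigma_0\to0$, however small the movement. The transport floor remains small, and it controls the student.

**Theorem 2.** *(i) For both samplers and every $\sigma_0>0$,*

$$\mathbb E_y\,W_1\big(\bar\pi,\pi_T(\cdot\mid y)\big)\le C\,\delta\sqrt{d\,\big(1+\log_+(\delta/\sigma_0)\big)}. \tag{4}$$

*(ii) Let $F(x)=\mathbb E_y\,\mathrm{dist}^2(x,S_y)$. For the ODE sampler and $\delta>0$,*

$$\mathbb E\sup_{0<s\le\delta^2}\sqrt{F(X_s)}\le C\,\delta\sqrt d .$$

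The exact minimizer of the reverse KL has no such guarantee. Take $p_\pm=\frac12[\pm h]+\frac12[1]$, equally likely, with $\sigma_0=h\to0$. The minimizer $g_{s_0}/Z_{s_0}$ gives the mode at $1$ limiting weight $1/(1+e^{-1/2})\approx0.62$ instead of $\frac12$. By (4), the distilled student is within $O(h)$ of the teacher.

**From the bounds to training.** Theorem 2 extends to whole episodes. With the SDE sampler, the success bounds also tolerate training error.

**Corollary 1.** *(i) Suppose that, given any trajectory through $y_j$, the probability of success after playing $a$ and then following the teacher is $L$-Lipschitz in $a$. If $\delta_j$ is the transport floor at $c_j$, then*

$$|J^*-J(\bar\pi)|\le CL\sqrt d\,\sum_{j=1}^M\mathbb E_{\bar\pi}\Big[\delta_j\sqrt{1+\log_+(\delta_j/\sigma_0)}\Big].$$

*(ii) Let $\pi_\theta$ have a bounded measurable denoiser and velocity $v_\theta$, and run both students with the SDE sampler. Then $\mathrm{TV}(P_{\pi_\theta},P_{\bar\pi})\le\sqrt{\mathcal E/2}$, where*

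$$\mathcal E=\sum_{j=1}^M\mathbb E_{\pi_\theta}\int_0^{1/(1+\sigma_0)}\frac{\tau}{1-\tau}\,|v_\theta-\bar v|^2\,d\tau$$

*is the learnable part of the time-weighted on-policy loss.*

### 4.3 Student or teacher samples

Regression at re-noised teacher samples is minimized by $\mathbb E[v_y\mid a^\tau]$, the velocity of the mixture. That student guesses a future and acts as if the guess were right.

We compare the two students through $F$. It is the expected squared distance from the chunk played to the chunks that the teacher could play in the realized future.

**Assumption 1** (Convex modes). There are finitely many compact convex sets $U_k$, at mutual distance at least $r$, whose union contains every $S_y$. Each $S_y\cap U_k$ is convex, and every point of $U_k$ is within $r/4$ of it.

The weights of the modes and the laws inside them are arbitrary.

**Theorem 3.** *Let Assumption 1 hold with $\delta>0$, and run the ODE sampler to zero noise. There is a coupling of the future $y$, a teacher chunk $a\sim p_y$, and a student path independent of $y$, with the following property. With probability at least $1-C\delta\sqrt d/r$,*

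$$\mathrm{dist}\big(X_s,\ \arg\min\nolimits_{U_k}F\big)\to0\quad\text{as }s\to0,$$

*where $U_k$ is the mode containing $a$.*

If a mode contains a chunk that is valid for every future, the student's cost there tends to zero. The mixture's cost can be positive in the same situation.

If the modes are points $a_k(y)$ with weights independent of $y$, the student converges to $\mathbb E_ya_k(y)$ and pays $\mathrm{Var}_y\,a_k(y)$. The mixture plays $a_k(y')$ for an independent $y'$ and pays exactly twice as much in that mode.

## 5. Tightness

### 5.1 Why each factor is needed

**Theorem 4.** *As $\Phi\to0$, the supremum of $\mathrm{TV}(P_{\bar\pi},P_{\pi^\circ})$ over all problems with information floor $\Phi$ is*

$$\big(\tfrac14+o(1)\big)\,\Phi\log(1/\Phi).$$

*One-dimensional Gaussian teachers $\pi_T$ suffice for the lower bound.*

**Theorem 5.** *For every $d\ge2$ and $0<\sigma_0\le c\delta_0$, there are two equally likely teachers with transport floor at most $\delta_0$ for which the ODE sampler has*

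$$\mathbb E_y\,W_1\big(\bar\pi,\pi_T(\cdot\mid y)\big)\ge c\,\delta_0\max\Big\{\sqrt d,\ \sqrt{\log(\delta_0/\sigma_0)}\Big\}.$$

So (4) has the optimal order in $d$ for each fixed small $\sigma_0/\delta_0$, and the optimal order in $\sigma_0$ for each fixed $d\ge2$.

### 5.2 Comparison with prior bounds

Kim et al. bound the success gap through $\mathrm{KL}(P_{\bar\pi}\|P_*)$. That route cannot give Theorem 1. Suppose that at the first step the teacher ignores $y$, and with probability $\frac12$ plays an action leading to a context with an arbitrarily large floor. Suppose the other actions lead to zero floor. Then $\Phi\le\log2$, while the student's KL is arbitrarily large.

For general bounded teachers, the denoiser's Lipschitz constant can be $R_0^2/s$. Grönwall's inequality then costs a factor $\exp(R_0^2/2\sigma_0^2)$, where (4) has only the square root of a logarithm.

The mixture is always within $2\delta$ of the teacher in expected $W_1$, which is the mechanism behind the bound of [2]. Theorems 3 and 5 therefore show that neither choice of denoising states is always better.

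For SmolVLA, averaged over delays, Kim et al. report losses against synchronous execution of about 2.6 points with the student's path and 6.0 with teacher samples. This is consistent with the factor two of Section 4.3, although Theorem 3 does not predict success rates.

## 6. Conclusion

The error of on-policy distillation from a teacher that sees the future is controlled by how much that future changes the teacher. This holds in total variation over whole episodes and in Wasserstein distance for sharp multimodal teachers. Neither result needs smoothness, and the dependence on each parameter is optimal. Appendix B lists what the analysis leaves out.

## A. Proofs

A dot denotes $d/d\lambda$, so $\dot s=-2s$. We write $b_s(x)=\bar D_s(x)-x=s\nabla\log g_s(x)$.

The denoiser $D_{y,1/u}(\xi/u)$ is the mean of $p_y$ tilted by $e^{\langle\xi,a\rangle-u|a|^2/2}$. It is bounded and smooth in $(u,\xi)$, with derivatives bounded uniformly in $y$. Hence both samplers are well posed, and derivatives commute with $\mathbb E_y$.

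Integrating $e^\lambda X$ for the ODE, or $Y$ for the SDE, gives

$$|X_s|\le R_0+\sqrt s\,|G_s|,\qquad G_s\sim\mathcal N(0,I). \tag{5}$$

### A.1 Proof of Lemma 1

*ODE sampler.* Let $\tilde p_y$ and $\tilde q$ be the teacher's and student's densities of $a^\tau$. They agree at $\tau=0$. We have $v_y=\frac a\tau+\frac{1-\tau}\tau\nabla\log\tilde p_y$. Along the student's path, the two continuity equations give

$$\frac{d}{d\tau}\log\tilde q=-\nabla\cdot\bar v,\qquad 
\frac{d}{d\tau}\mathbb E_y\log\tilde p_y=-\nabla\cdot\bar v+\mathbb E_y\langle\bar v-v_y,\nabla\log\tilde p_y\rangle .$$

The last term equals $-\frac{\tau}{1-\tau}\mathrm{Var}_y\,v_y$. Integrating and rescaling gives $q_s(X_s)=e^{A_s}g_s(X_s)$. The flow is a diffeomorphism of $\mathbb R^d$, so (2) follows.

*SDE sampler.* Let

$$\varphi(u,\xi)=\mathbb E_y\log\int e^{\langle\xi,a\rangle-u|a|^2/2}\,p_y(da).$$

Then $\nabla\varphi=\bar D$ and $\partial_u\varphi+\frac12\Delta\varphi=-\frac12\mathbb E_y|D_y|^2$. By Itô's formula,

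$$\varphi(u,Y_u)=\Big(\int_0^u\bar D\cdot dY-\frac12\int_0^u|\bar D|^2\Big)-A_{1/u}.$$

By Girsanov's theorem, the bracket is the log-density of the student's path law with respect to Wiener measure. Thus $\mathbb E[e^{-A_{1/u}}f(Y_u/u)]$ equals the Wiener expectation of $e^{\varphi(u,Y_u)}f(Y_u/u)$. This is $\int fg_{1/u}$, because $g_{1/u}(x)$ is $e^{\varphi(u,ux)}$ times the $\mathcal N(0,I/u)$ density.

*The inequalities.* Since $A_s\ge0$, (2) gives $q_s\ge g_s$. Jensen's inequality gives $m_s\ge g_s$. For a law $\rho$ with finite second moment, put $\rho_s=\rho*\mathcal N(0,sI)$. Then

$$-\log Z_s\le\int\rho_s\log\frac{\rho_s}{g_s}=\mathbb E_y\mathrm{KL}(\rho_s\|p_{y,s})\le\frac{\mathbb E_yW_2^2(\rho,p_y)}{2s}.$$

The first step is Jensen's inequality. The last is joint convexity of KL, applied to an optimal coupling. ∎

### A.2 Proof of Theorem 1

**Idea of the proof.** We follow two processes, a likelihood ratio and the same ratio discounted by the cost-to-go. Actions move only the first, and the environment moves only the second. A function that is concave in each coordinate then controls their common final value.

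On $\{x\le z\le1\}$, define $B(0,0)=0$ and otherwise

$$B(x,z)=\begin{cases}z+\dfrac{z-x}{4}\log\dfrac1z,& z\ge-x,\\[2mm](z-x)\,\beta(-x),& z\le-x,\end{cases}
\qquad
\beta(w)=\begin{cases}\dfrac12+\dfrac14\log\dfrac1w,&0<w\le1,\\[2mm]\dfrac1{1+w},&w\ge1.\end{cases}$$

**Lemma 2.** *$B$ is concave and nonincreasing in $x$, and concave and nondecreasing in $z$. Also $B(x,x)=x_+$ and $0\le B\le1$.*

*Proof.* In the first region $z\ge|x|$, and

$$B_x=-\tfrac14\log\tfrac1z\le0,\quad B_{xx}=0,\quad B_z=\tfrac34+\tfrac14\log\tfrac1z+\tfrac{x}{4z}\ge0,\quad B_{zz}=-\tfrac{z+x}{4z^2}\le0.$$

In the second region put $w=-x\ge|z|$. There $B_z=\beta(w)>0$ and $B_{zz}=0$. For $w<1$,

$$B_x=-\tfrac14\log\tfrac1w+\tfrac{z-w}{4w}\le0,\qquad B_{xx}=\tfrac{z-w}{4w^2}\le0.$$

For $w>1$, we have $B=1-(1-z)/(1-x)$, which is concave and nonincreasing in $x$.

The function $\beta$ is $C^1$, and the formulas for $B$, $B_x$ and $B_z$ agree on $z=w>0$. So $B$ is $C^1$ away from the origin, and it is continuous at the origin. Concavity and monotonicity follow. Finally $B(x,x)=x_+$ and $B(x,1)=1$ by substitution. ∎

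**The optimal delayed policy.** Write $g(a\mid c)$ for $g_{s_0}(a)$ at context $c$. Starting from $V_{M+1}=0$, use the soft Bellman recursion

$$Q_j(c,a)=\mathbb E[V_{j+1}(c_{j+1})\mid c_j=c,\,a_j=a],\qquad V_j(c)=-\log\int g(a\mid c)\,e^{-Q_j(c,a)}\,da,$$

where $y_j$ is drawn from its kernel independently of $a_j$. By Lemma 1 and $\delta\le R_0$, these functions are bounded and nonnegative. Put $\pi^\circ=g\,e^{V_j-Q_j}$.

For any delayed $\pi$, the chain rule and averaging over $y_j$ give

$$\mathrm{KL}(P_\pi\|P_*)=\sum_j\mathbb E_\pi\int\pi\log\frac\pi g=\mathrm{KL}(P_\pi\|P_{\pi^\circ})+\sum_j\mathbb E_\pi[V_j-Q_j].$$

The last sum telescopes to $\mathbb EV_1(c_1)$. Hence $\Phi=\mathbb EV_1(c_1)$, and $P_{\pi^\circ}$ is the unique optimal trajectory law.

*Proof of Theorem 1.* Work under $P_{\pi^\circ}$, and let

$$r_j=\prod_{i\le j}\frac{g(a_i\mid c_i)}{\pi^\circ(a_i\mid c_i)}=r_{j-1}\,e^{Q_j-V_j},\qquad r_0=1.$$

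Since $\bar\pi\ge g$, we have $dP_{\bar\pi}/dP_{\pi^\circ}\ge r_M$. Therefore

$$\mathrm{TV}(P_{\bar\pi},P_{\pi^\circ})\le\mathbb E(1-r_M)_+ .$$

Reveal $c_1,a_1,\dots,c_M,a_M$ in order. Start from $(x,z)=(0,\varepsilon)$, and set

$$(x,z)=\begin{cases}(1-r_{j-1},\ 1-r_{j-1}e^{-V_j})&\text{after }c_j,\\ (1-r_j,\ 1-r_je^{-Q_j})&\text{after }a_j.\end{cases}$$

We always have $x\le z\le1$.

Revealing $a_j$ leaves $z$ unchanged. It does not decrease $x$ in conditional mean, because $\int g\le1$. Revealing $c_j$ leaves $x$ unchanged. It does not increase $z$ in conditional mean, by Jensen's inequality and the definition of $Q_{j-1}$ (or of $\Phi$, if $j=1$).

By Lemma 2, $B(x,z)$ is a bounded supermartingale. At the end $Q_M=0$, so $x=z=1-r_M$. Thus $\mathbb E(1-r_M)_+\le B(0,\varepsilon)$, which is (3). Pinsker's inequality for $P_{\pi^\circ}$ and $P_*$ gives the success bound. ∎

**Consequence for training.** The proof uses only $\bar\pi\ge g$, so it also covers the mixture. The two choices of denoising states can differ substantially only when the information floor is not small.

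### A.3 Proof of Theorem 2

**Idea of the proof.** The student and the mixture share the part $g_s$. The remainder has mass at most $\delta^2/2s$, so it suffices to bound how far the remainder travels. We do this by comparing the teacher's densities at two noise levels, which needs no derivative of the velocity.

**Lemma 3** (Energy). *For each $u>0$ there is a random variable $H_u\ge0$ with $\|H_u\|_{L^2}\le5d$ such that, with $E_u=2u(A_u+H_u)$,*

$$\int_{s\le u}|b_s(X_s)|^2\,d\lambda\le E_u .$$

*For the ODE sampler, also $\sup_{s\le u}\sqrt{F(X_s)}\le3\sqrt{E_u}$.*

*Proof.* For $s\le u$, define $k$ by $1/k=1/s-1/(2u)$. Then $s\le k\le2s$ and $\dot k=-2k^2/s$.

Let $\langle\cdot\rangle_y$ be the posterior expectation over $a\sim p_y$, given the noisy value $x$ at variance $s$. By Jensen's inequality,

$$\Big(\frac{2u}{s}\Big)^{d/2}\frac{p_{y,2u}(x)}{p_{y,s}(x)}=\big\langle e^{|x-a|^2/2k}\big\rangle_y\ge e^{\langle|x-a|^2\rangle_y/2k}.$$

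Define

$$e_s=\mathbb E_y\langle|X_s-a|^2\rangle_y,\qquad \ell_s=\log_+\frac{e^{-A_s}g_{2u}(X_s)}{g_s(X_s)},\qquad h_s=d\log\frac{2u}s+2\ell_s .$$

Taking logarithms at $x=X_s$ and averaging over $y$ gives

$$e_s\le k\,(h_s+2A_s). \tag{6}$$

By (2), the ratio inside $\ell_s$ has mean $Z_{2u}\le1$. So $\mathbb P(\ell_s>w)\le e^{-w}$ and $\|\ell_s\|_{L^2}\le\sqrt2$. Put $H_u=\frac1u\int_0^uh_s\,ds$. Minkowski's inequality gives $\|H_u\|_{L^2}\le(1+\log2)d+2\sqrt2\le5d$.

Since $s\dot A=\mathrm{Var}_y\,D_{y,s}(X_s)$, we also have

$$e_s\ge\mathbb E_y|D_{y,s}(X_s)-X_s|^2=|b_s|^2+s\dot A .$$

Combining this with (6),

$$\frac{d}{d\lambda}(kA_s)=\frac ks\big(s\dot A-2kA_s\big)\le\frac ks\big(kh_s-|b_s|^2\big)\le4sh_s-|b_s|^2 .$$

At $s=u$ we have $k=2u$, and $\int_{s\le u}4sh_s\,d\lambda=2uH_u$. Integration gives the energy bound, and also $kA_s\le E_u$ for all $s\le u$.

For the last claim, (6) gives $F(X_s)\le e_s\le2sh_s+2E_u$. The integral of $2sh_s$ in $\lambda$ is at most $E_u/2$. So every unit interval of $\lambda$ with $s\le u$ contains a point where $F\le\frac52E_u$. On that interval the ODE path moves by at most $\sqrt{E_u}$, by Cauchy–Schwarz. The function $\sqrt F$ is 1-Lipschitz and $1+\sqrt{5/2}<3$, which proves the claim. ∎

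*Proof of Theorem 2.* If $\delta=0$, then $Z_s=1$, so almost all teachers and the student coincide. Assume $\delta>0$, and put $\Lambda=\log_+(\delta/\sigma_0)$.

*Step 1: a random scale.* Let $\zeta$ be an independent exponential variable of mean one, and let $u_i=4^i\delta^2$. Let $N$ be the least $i\ge0$ with $A_{u_i}\le\zeta$. It is finite because $A_u\le R_0^2/2u$.

By Lemma 1, $\mathbb P(A_u>\zeta)=1-Z_u\le\delta^2/2u$. Hence $\mathbb P(N=i)\le2\cdot4^{-i}$. Hölder's inequality gives

$$\mathbb E\big[1_{N=i}\sqrt{E_{u_i}}\big]\le\sqrt{2u_i}\;\mathbb P(N=i)^{3/4}\,\|\zeta+H_{u_i}\|_{L^2}^{1/2}\le C\,2^{-i/2}\,\delta\sqrt d . \tag{7}$$

Since $u_N\ge\delta^2$, summing (7) and applying Lemma 3 proves part (ii).

*Step 2: movement of the remainder.* On $\{N=i\}$, the inequality $A_s>\zeta$ requires $s<u_i$. The range $s_0\le s<u_i$ has length at most $\Lambda+i\log2$ in $\lambda$. By Cauchy–Schwarz, Lemma 3 and (7),

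$$\mathbb E\int_{s\ge s_0}(1-e^{-A_s})\,|b_s|\,d\lambda=\mathbb E\int_{s\ge s_0}1_{A_s>\zeta}\,|b_s|\,d\lambda\le C\delta\sqrt d\,\sum_{i\ge0}2^{-i/2}\sqrt{\Lambda+i}\le C\delta\sqrt{d(1+\Lambda)}. \tag{8}$$

*Step 3: comparison with the mixture.* Let $f$ be 1-Lipschitz with $f(0)=0$, and put $f_s=f*\mathcal N(0,sI)$. Then

$$|\nabla f_s|\le1,\qquad|f_s-f|\le\sqrt{ds},\qquad|\Delta f_s|\le\sqrt{d/s},$$

where the last bound is Gaussian integration by parts.

Let $\psi(s)=\int f_s\,(q_s-m_s)$. Equation (1) and the heat equations for $f_s$ and $m_s$ give

$$\dot\psi=(\eta-1)s\int\Delta f_s\,q_s+(1+\eta)\int b_s\cdot\nabla f_s\,q_s+2s\int\Delta f_s\,m_s .$$

Since $b_sg_s=s\nabla g_s$, we have $\int b_s\cdot\nabla f_s\,g_s=-s\int\Delta f_s\,g_s$. Therefore

$$\dot\psi=s\int\Delta f_s\,\big[2(m_s-g_s)-(1-\eta)(q_s-g_s)\big]+(1+\eta)\int b_s\cdot\nabla f_s\,(q_s-g_s).$$

Both $m_s-g_s$ and $q_s-g_s$ are nonnegative and have mass $1-Z_s\le\min\{1,\delta^2/2s\}$. Using (2),

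$$|\dot\psi|\le3\sqrt{ds}\,(1-Z_s)+2\,\mathbb E\big[(1-e^{-A_s})|b_s(X_s)|\big]. \tag{9}$$

As $s\to\infty$, Hölder's inequality and (5) give

$$|\psi(s)|\le\|q_s-m_s\|_1^{3/4}\Big(\int f_s^4\,(q_s+m_s)\Big)^{1/4}=O(s^{-1/4}).$$

So we may integrate (9) from $s=\infty$ to $s_0$. We have

$$\int\sqrt s\,(1-Z_s)\,d\lambda\le\int_0^\infty\min\{1,\delta^2/2\sigma^2\}\,d\sigma=\sqrt2\,\delta .$$

Together with (8), this yields $|\psi(s_0)|\le C\delta\sqrt{d(1+\Lambda)}$.

Replacing $f_{s_0}$ by $f$ costs at most $2\sqrt{ds_0}\,(1-Z_{s_0})\le\sqrt{2d}\,\delta$. Kantorovich duality now bounds $W_1(q_{s_0},m_{s_0})$ by the right side of (4). Finally,

$$\mathbb E_yW_1(m_{s_0},p_{y,s_0})\le\mathbb E_{y,y'}W_1(p_y,p_{y'})\le2\delta . \qquad∎$$

### A.4 Proof of Corollary 1

(i) Consider the policies that follow $\bar\pi$ for the first $j$ steps and the teacher afterward. The success probabilities for $j-1$ and $j$ differ by at most $L\,\mathbb E_{\bar\pi}W_1(\bar\pi(\cdot\mid c_j),\pi_T(\cdot\mid y_j))$. Sum over $j$ and apply (4).

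(ii) At one context, Girsanov's theorem gives the KL between the two denoising path laws as $\frac12\mathbb E_\theta\int_0^{1/s_0}|D_\theta-\bar D|^2\,du$. Substituting $u=\tau^2/(1-\tau)^2$ gives the integral in $\mathcal E$. Data processing and the chain rule give $\mathrm{KL}(P_{\pi_\theta}\|P_{\bar\pi})\le\mathcal E$. Apply Pinsker's inequality. ∎

### A.5 Proof of Theorem 3

*Choice of the mode.* Apply (4) with $\sigma_0=\delta$, and remove the teacher's final noise at a cost of $\delta\sqrt d$. Optimal couplings, chosen measurably in $y$, then give $a\sim p_y$ with $\mathbb E|X_{\delta^2}-a|\le C\delta\sqrt d$. The law of $X_{\delta^2}$ is the same for every $y$, and $X_{\delta^2}$ determines the ODE path. So the path is independent of $y$.

By Markov's inequality and Theorem 2(ii), with probability at least $1-C\delta\sqrt d/r$,

$$|X_{\delta^2}-a|\le r/4\qquad\text{and}\qquad\sup_{s\le\delta^2}\sqrt{F(X_s)}\le r/4 .$$

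Let $N_k$ be the closed $r/4$-neighborhood of $U_k$. These compact sets are disjoint, and $\sqrt F\ge\mathrm{dist}(\cdot,\bigcup_kU_k)$. On the event above, continuity keeps the path in the set $N_k$ containing $a$, for all $s\le\delta^2$.

*The limiting denoiser.* A point $x\in N_k$ is within $r/2$ of $S_y\cap U_k$, and at least $3r/4$ from the other modes. Its unique nearest point in $S_y$ is therefore its projection $\Pi_y(x)$ onto the convex set $S_y\cap U_k$.

Fix $y$, and let $x_n\to x$ in $N_k$ and $s_n\to0$. For any open neighborhood $O$ of $\Pi_y(x)$, compactness gives a smaller neighborhood $O'$ and $\gamma>0$ such that, for large $n$,

$$|x_n-a'|^2+\gamma\le|x_n-a''|^2\qquad(a'\in O',\ a''\in S_y\setminus O).$$

The posterior mass outside $O$ is then at most $e^{-\gamma/2s_n}/p_y(O')\to0$. Hence $D_{y,s}\to\Pi_y$ uniformly on $N_k$. By dominated convergence, $\bar D_s\to\mathbb E_y\Pi_y$ uniformly on $N_k$.

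*Convergence within the mode.* The function $F_k=\mathbb E_y\,\mathrm{dist}^2(\cdot,S_y\cap U_k)$ is convex and $C^1$, and it equals $F$ on $N_k$. Its gradient is $2(x-\mathbb E_y\Pi_y(x))$, so its minimizers lie in $U_k$. Along the path,

$$\dot X=-\tfrac12\nabla F_k(X)+o(1),\qquad\frac{d}{d\lambda}F_k(X)=-\tfrac12|\nabla F_k(X)|^2+o(1).$$

By convexity, $|\nabla F_k|\ge(F_k-\min F_k)/\mathrm{diam}(N_k)$ on $N_k$. For each $\gamma>0$ and large $\lambda$, the value $F_k(X)$ thus decreases at a fixed positive rate whenever it exceeds $\min F_k+\gamma$. So $F_k(X)\to\min F_k$, and compactness gives the claim. ∎

### A.6 Proof of Theorem 4

The upper bound is Theorem 1. For the lower bound, fix $\kappa>\Phi$ and an integer $n$. Define $h>0$ by $\Phi(1+h)^{2n}=\kappa$, and put

$$w_l=\Phi(1+h)^l,\qquad\rho_i=\frac{1-e^{-w_{2i}}}{1-e^{-w_{2i+1}}}.$$

*Construction.* The horizon is $n+1$. There are live contexts $0,\dots,n$ and an absorbing dead context. The episode starts at context $0$.

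At context $n$, the teachers are $[\pm\sqrt{2\kappa s_0}]$ with equal probability. At every other context the teacher is $[0]$, so the teacher and the student both play $\mathcal N(0,s_0)$.

At context $i<n$, fix a half-line of probability $\rho_i$ under this Gaussian. An action in it *continues*: the next context is $i+1$ with probability $1/(1+h)$, and dead otherwise. Any other action *stops* and leads to the dead context.

The recursion of Appendix A.2 gives $V=0$ at the dead context and $V=\kappa$ at context $n$. By backward induction, context $i<n$ has $V=w_{2i}$, with $Q=w_{2i+1}$ for continuing and $Q=0$ for stopping. The information floor is $w_0=\Phi$.

*Distance between the policies.* Let $\Omega_i$ be the event of stopping at context $i$. On it,

$$\log\frac{dP_{\pi^\circ}}{dP_{\bar\pi}}=w_{2i}-h\sum_{l<i}w_{2l}=w_{2i}-\frac{w_{2i}-w_0}{2+h}\ge\frac{w_{2i}}2 .$$

Concavity of $1-e^{-w}$ gives $\rho_l\ge1/(1+h)$. Also

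$$1-\rho_i\ge\frac{e^{-\kappa}(w_{2i+1}-w_{2i})}{w_{2i+1}}=\frac{e^{-\kappa}h}{1+h}.$$

Therefore

$$P_{\pi^\circ}(\Omega_i)-P_{\bar\pi}(\Omega_i)\ge\frac{w_{2i}}2\,(1+h)^{-2i}\,\frac{e^{-\kappa}h}{1+h}=\frac{\Phi e^{-\kappa}h}{2(1+h)} .$$

The $n$ events are disjoint and $2nh\ge\log(\kappa/\Phi)$. Hence

$$\mathrm{TV}(P_{\bar\pi},P_{\pi^\circ})\ge\frac{e^{-\kappa}}{4(1+h)}\,\Phi\log\frac\kappa\Phi .$$

Let $n\to\infty$, so that $h\to0$, and take $\kappa=1/\log(1/\Phi)$. ∎

### A.7 Proof of Theorem 5

We give one example for each factor and use whichever is worse. The first needs $d$ above a universal constant. For smaller $d$, the second suffices after decreasing $c$.

**The factor $\sqrt d$.** The teacher will usually play a codeword, and rarely play an arbitrary vertex of a cube. The two cases look alike under noise, but the futures agree only on the rare one. The student then gives the rare case too much weight.

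By scaling, take $\delta_0=16$. Let $n=d-1$, and let $\gamma$ be uniform on $\{\pm1\}^n$. Let $\nu$ be the empirical law of $\lceil2^{n/2}\rceil$ independent draws from $\gamma$. A subscript $s$ denotes convolution with $\mathcal N(0,sI)$.

In one coordinate, the ratio of the $\mathcal N(\pm1,s)$ density to the symmetric mixture is $1\pm\tanh(z/s)$. For $s=4$, its second moment under the mixture is at most $1+\mathbb Ez^2/16=21/16$. Thus

$$\mathbb E\,\chi^2(\nu_4\|\gamma_4)\le2^{-n/2}(21/16)^n\to0 .$$

Fix $\nu$ with $\mathrm{TV}(\nu_4,\gamma_4)\le\omega_n\to0$. The same bound holds for all $s\ge4$. With $\alpha=e^{-34}$, set

$$p_\pm=(1-\alpha)\,[\pm16]\otimes\nu+\alpha\,[0]\otimes\gamma .$$

Moving the first coordinate to zero shows that $\delta\le16$.

Write points as $(x_1,z)$, and let $\mathcal B_s=\{\nu_s(z)<\gamma_s(z)/2\}$. For $s\ge4$,

$$g_s(\mathcal B_s)\le m_s(\mathcal B_s)\le\gamma_s(\mathcal B_s)\le2\omega_n .$$

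Outside $\mathcal B_s$, if $x_1\ge0$, the posterior odds of the first component of $p_+$ are at least $\frac{1-\alpha}{2\alpha}e^{-128/s}\ge1$. The first coordinate of $D_{+,s}$ is then at least $8$, while that of $D_{-,s}$ is at most $0$. The case $x_1\le0$ is symmetric. So $\mathrm{Var}_y\,D_{y,s}\ge16$ outside $\mathcal B_s$, and

$$A_4\ge2-8\int_4^\infty1\{X_s\in\mathcal B_s\}\,\frac{ds}{s^2}.$$

If $A_4<1$, the subtracted term exceeds $1$, and $A_s<1$ for all $s\ge4$. By (2),

$$\mathbb P(A_4<1)\le8\int_4^\infty\mathbb P(X_s\in\mathcal B_s,\ A_s<1)\,\frac{ds}{s^2}\le8e\int_4^\infty g_s(\mathcal B_s)\,\frac{ds}{s^2}\le4e\,\omega_n .$$

Now take the 1-Lipschitz function $f(x_1,z)=\min\{\mathrm{dist}(z,\mathrm{supp}\,\nu),\sqrt n/2\}$. By Hoeffding's inequality, the fraction of the cube within Hamming distance $n/16$ of $\mathrm{supp}\,\nu$ is at most $\lceil2^{n/2}\rceil e^{-2(7/16)^2n}\to0$. Hence $\int f\,d\gamma=(\frac12-o(1))\sqrt n$.

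Let $\sigma_0\le\alpha/10$. We have $A_{s_0}\ge A_4$ and $g_{s_0}\ge\alpha\,([0]\otimes\gamma)_{s_0}$. Equation (2) gives

$$\int f\,q_{s_0}\ge e\int f\,g_{s_0}-e\,\|f\|_\infty\,\mathbb P(A_4<1)\ge\big(e\alpha(\tfrac12-\sigma_0)-o(1)\big)\sqrt n .$$

On the other hand, $\int f\,p_{\pm,s_0}\le(\alpha/2+\sigma_0)\sqrt n$. For large $n$ the difference is at least $\alpha\sqrt n/2$, uniformly in $\sigma_0$.

**The logarithm.** Let $\Lambda=\log(\delta_0/\sigma_0)\ge6$. Choose $\theta\in(0,\pi/4]$ with $\sin^2\theta=3/\Lambda$, and put $R_0=\delta_0/\sin\theta$. In the plane, let $p_\pm$ be uniform on the segment $[-R_0,R_0]\,e_\pm$, where $e_\pm=(\cos\theta,\pm\sin\theta)$. Projecting onto the first axis shows that $\delta\le\delta_0$.

The smoothed uniform law on $[-R_0,R_0]$ is even and unimodal, so its denoiser $\phi_s$ satisfies $w\,\phi_s(w)\le w^2$. Since $D_{\pm,s}(x)=\phi_s(\langle x,e_\pm\rangle)\,e_\pm$,

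$$\frac12\frac{d}{d\lambda}|X|^2\le\frac12\sum_\pm\langle X,e_\pm\rangle^2-|X|^2\le-\sin^2\theta\,|X|^2 .$$

At $\sigma=R_0$, (5) gives $\mathbb E|X|\le(1+\sqrt2)R_0$. At least $\Lambda$ units of $\lambda$ remain, so

$$\mathbb E|X_{s_0}|\le(1+\sqrt2)\,e^{-3}R_0\le R_0/8 .$$

By Jensen's inequality, each teacher's output has mean norm at least $R_0/2$. Testing with $|x|$ gives $W_1\ge3R_0/8\ge\delta_0\sqrt\Lambda/5$. For $d>2$, append zero coordinates. The first two coordinates evolve as before. ∎

## B. Limitations

**Idealized samplers.** The teacher's velocity is assumed to be the exact flow-matching field of some distribution, and denoising time is continuous. We do not bound the error of a few-step Euler solver.

**Training error.** Corollary 1(ii) covers imperfect students only for the SDE sampler. For the ODE sampler, the results concern the exact solution of the regression.

**Joint tightness.** Theorem 5 shows that each square root in (4) is necessary. We have not shown that a single example attains their product.
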